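# Specifying a partially linear model without sparsity: each linear covariate costs one observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting a partially linear model (PLM) requires deciding which covariates enter its non-linear component. Existing guarantees for this decision need a linear component that is low-dimensional or sparse. We remove this requirement. Suppose that there are $d$ covariates, that $p$ of them have unrestricted linear effects, and that a few unknown ones act through a smooth, non-additive function. For a nonparametric class of dependent designs, we prove that $p+\Theta(\log d)$ observations are necessary and sufficient to find the latter. More generally, the minimax estimation rate and, given enough smoothness, the minimax selection threshold are those of a model with no linear component and $n-p$ observations. With random linear effects the results hold for every $p$, including $p\gg n$, when $n-p$ is replaced by the residual degrees of freedom of ridge regression. The proofs rest on a new two-sided inequality: regressing out the linear covariates acts on non-linear functions as a random projection does, even when these are functions of the same covariates.

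**Keywords and phrases:** PLM, model specification, variable selection, dense coefficients, minimax rate, random matrix.

**Contents:** 1. Introduction; 2. Method; 3. Asymptotic theory; 4. Examples; 5. Summary; Appendix: Technical proofs; References.

## 1. Introduction

The partially linear model [8] is attractive because a covariate should be much cheaper to model linearly than nonparametrically. An analyst can then adjust for many covariates and reserve flexibility for a few. Two questions follow. How many linear covariates can the data support? And can the data reveal which covariates need the flexible treatment?

Yang, Fang, Wang and Shao [23] used gradient learning to select variables in a PLM whose non-linear component need not be additive. With $d$ covariates their convergence rate is $n^{-1/(16(d+3))}$. They take the division into linear and non-linear covariates as given, and single out its choice as a crucial remaining issue. For additive models, consistent choices were obtained by Zhang, Cheng and Liu [26] in fixed dimension, and by Lian, Liang and Ruppert [13] and Li, Wang and Nettleton [12] under sparsity. He and Wang [9] treated non-additive models. When the division is known, the non-linear component can be estimated alongside a growing or sparse linear component [16, 22, 25]. In particular, Yu, Levine and Cheng [25] showed that the error of a sparse linear component can dominate the minimax rate of the non-linear one. All these results need $o(n)$ nonzero linear coefficients, and none applies when there are $n/2$ of them.

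This paper answers both questions for a dense linear component. With $p$ unrestricted coefficients, the effective sample size is $m=n-p$, even if $p/n\to1$. An $\alpha$-smooth function of $s$ unknown covariates is estimated, up to a linear term, at the minimax rate
$$m^{-2\alpha/(2\alpha+s)}+(\log d)/m .$$
Its arguments can be found from $p+C\log d$ observations, and cannot be found from $p+c\log d$. For $s<4\alpha$ we also determine the weakest non-linear effect that can be selected. For $p=0$ these rates are those of Yang and Tokdar [24] and Comminges and Dalalyan [6]. What is new is that they persist with $m$ in place of $n$. The same holds for every $p$ under random effects, with an explicit $m$.

Counting degrees of freedom suggests this conclusion, and for a Gaussian design rotation invariance justifies the count. In general the count can be wrong (Example 2), because the residual space depends on the covariates and may miss the signal entirely. Earlier tools do not settle the matter. The theory of regression with many controls [5] keeps $p/n$ away from one and needs regressors that remain random given the controls, whereas a non-linear transform of a control does not. The sharp bounds for almost square matrices in [17] and the anisotropic local laws in [11] are built on independent entries. The small-ball bounds for dependent entries in [15] need $n$ to be a multiple of $p$.

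Our main technical result, Theorem 3.1, allows dependent entries and has error probability exponentially small in $m$, however small $m/n$ is. Its proof combines the Schur complement identities used for local laws with the idea of exposing one rotated column at a time, which comes from the analysis of Gaussian perturbations [1, 18].

Section 2 describes the model and the procedures. Section 3 states the theorems, and Section 4 examines their scope through examples. Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Method

We observe $(y_i,x_i)$, $i=1,\dots,n$, from
$$y_i=z_i^T\beta^*+f^*(x_i)+\epsilon_i,\qquad x_i=(z_i,w_i)\in\mathbb R^p\times\mathbb R^q,\quad d=p+q. \tag{2.1}$$
The $x_i$ are i.i.d. with unknown law, and the $\epsilon_i$ are independent $N(0,1)$ errors. The function $f^*$ may involve coordinates of $z$ as well as $w$. Finding its arguments in $w$ is variable selection, and finding its arguments in $z$ is model specification. When $q=0$, nothing about the division is given in advance.

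A known number $\lambda\ge0$ describes the linear component.

* In the **fixed case**, $\lambda=0$, the vector $\beta^*\in\mathbb R^p$ is arbitrary. Risks and error probabilities are maximized over it.
* In the **random case**, $\lambda>0$, it is drawn once from $N(0,\lambda^{-1}I)$, independently of the covariates and errors. Risks are averaged over it. This is the usual model for dense effects when $p>n$; see [7].

Let $Z$ be the $n\times p$ matrix with rows $z_i^T$. We identify a function $h$ with the vector of its sample values, and write $|\cdot|$ for the Euclidean norm. Put $\|h\|_n^2=|h|^2/n$ and $\|h\|_k^k=E|h(x)|^k$ for $k=2,4$. Since a linear part of $f^*$ can be moved into $\beta^*$, estimation error is measured by
$$\|h\|_*=\min_{b\in\mathbb R^p}\|h-z^Tb\|_2 .$$

Our procedures profile out the linear component through
$$\|h\|_R^2=\min_b\big\{|h-Zb|^2+\lambda|b|^2\big\}=h^TRh,\qquad R=\lambda(\lambda I+ZZ^T)^{-1}. \tag{2.2}$$
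At $\lambda=0$, the matrix $R$ is the projection onto the orthogonal complement of the columns of $Z$. The *effective sample size* is
$$m=m(n,p,\lambda)=\tfrac12\Big\{n-p-\lambda+\sqrt{(n-p-\lambda)^2+4n\lambda}\Big\}. \tag{2.3}$$
This is the Marchenko–Pastur approximation to $\operatorname{tr}R$. It equals $(n-p)_+$ in the fixed case.

Given a finite set $\mathcal N$ of candidate functions, we estimate $f^*$ by
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal N}\|y-f\|_R^2. \tag{2.4}$$

Our main example is the class $\mathcal H$ of functions $f(x)=F(x_S)$ with $|S|\le s$ and $F$ in a Hölder ball of order $\alpha>0$ on $\mathbb R^S$. That is, the derivatives of $F$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of the last order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

For $l\in S$, let $\rho_l(f)$ be the distance in $L^2([0,1]^S)$ from $F$ to the functions
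$$G(x_{S\setminus\{l\}})+bx^{(l)},\qquad\text{with } b=0\text{ if }l>p.$$
For continuously differentiable $F$, this distance vanishes exactly when the $l$th gradient function is constant on the cube (if $l\le p$) or zero there (if $l>p$). Let $\mathcal H(\rho)$ consist of the members of $\mathcal H$ with $\rho_l(f)\ge\rho>0$ for all $l\in S$. The selection target is the set $S^*$ belonging to $f^*\in\mathcal H(\rho)$.

### 2.1. Implementation

Fix an integer $M\ge1$. Cut the real line into $3M$ intervals at the points $i/M$, $0\le i\le M$, and at the points $-i/(M-i)$ and $1+i/(M-i)$, $0<i<M$. For $|T|\le s$, let $V_T$ be the space of functions of $x_T$ that are polynomials of degree at most $\lceil\alpha\rceil$ on each product of these intervals. For $|T|,|T'|\le s$, put
$$D(T,T')=\min_{g\in V_T}\|y-g\|_R^2-\min_{g\in V_T+V_{T'}}\|y-g\|_R^2,$$
$$k(T,T')=\dim R^{1/2}(V_T+V_{T'})-\dim R^{1/2}V_T .$$
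Call $T$ *adequate* if $D(T,T')\le k(T,T')+\kappa$ for every $T'$. The selected set $\widehat S$ is the intersection of all adequate sets. It requires $O(d^{2s})$ least squares fits, so it takes polynomial time for fixed $s$.

In the fixed case, the remaining coefficients are estimated by ordinary least squares on $V_{\widehat S}$ and the coordinates of $z$ outside $\widehat S$. We denote these estimates by $\widehat\beta_l$.

### 2.2. Tuning

Set
$$r_M=M^{-2\alpha}+\frac{\sqrt{M^s\log d}+\log d}{m},\qquad \kappa=C_*\,m\,r_M,$$
where $C_*$ is a sufficiently large constant. For signals of constant size, a large constant $M$ is enough. For weak signals and $s<4\alpha$, we take
$$M=\big\lceil(m/\sqrt{\log d})^{2/(4\alpha+s)}\big\rceil. \tag{2.5}$$
The final fit for $\widehat\beta$ uses $M=\lfloor(cm)^{1/s}\rfloor$ with a small constant $c$.

## 3. Asymptotic theory

The theorems are finite-sample statements, so $n,p,q$ and $\lambda$ may vary in any manner. They use the following assumptions.

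**Assumption A1.** For some $c_1\ge1$ and all $v\in\mathbb R^p$, $E\exp(v^Tz)\le\exp(c_1|v|^2/2)$.

**Assumption A2.** Given $w$, the vector $z$ has a positive density $\pi(z\mid w)$. For some $c_2\ge1$, the function $\log\pi(z\mid w)+c_2|z|^2/2$ is convex in $z$.

**Assumption A3.** For $|T|\le2s$, the law of $x_T$ has a density between $c_3>0$ and $c_4$ on $[0,1]^T$. Moreover, $\max_lE|x^{(l)}|^{8\alpha}\le c_4$ and $d\ge s+7$.

Assumption A2 is a one-sided smoothness condition that requires neither independence nor log-concavity. It holds for densities $e^{-V}$ with $\nabla^2V\preceq c_2I$. It also holds whenever $z=\xi+c_2^{-1/2}g$, where $g$ is standard normal and independent of an *arbitrary* pair $(\xi,w)$, because a Laplace transform is log-convex. Thus non-linear dependence within $z$, and between $z$ and $w$, is allowed. In the fixed case the covariance of $z$ may also be ill-conditioned; see the remark closing the Appendix. Assumption A3 is used only for the class $\mathcal H$.

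Throughout, $s\ge1$, and $c,C$ are positive constants that may change from line to line. In Theorem 3.1 they depend only on $c_1,c_2$, and in Theorem 3.2 also on $L$. Afterwards they may also depend on $s,\alpha,c_3,c_4$.

**Theorem 3.1.** *Suppose that Assumptions A1–A2 hold, and let $T\subset\{1,\dots,p\}$.*

*(i) Let $\mathcal V$ be a linear space of functions of $(z_T,w)$ that contains the coordinates of $z_T$ and has dimension at most $cm$. With probability at least $1-Ce^{-cm}$,*
$$c\,m\min_b\|h-z_T^Tb\|_n^2\ \le\ \|h\|_R^2\ \le\ C\,m\,\|h\|_n^2\qquad\text{for all }h\in\mathcal V .$$

*(ii) For any single function $h$ of $(z_T,w)$ and any $t\ge1$, with probability at least $1-3e^{-t}$,*
$$\|h\|_R^2\le C(m+|T|+t)\|h\|_n^2.$$

No smoothness or boundedness of $h$ is needed. The theorem converts the usual entropy bounds for nonparametric regression into bounds for the PLM, for any bounded class involving few coordinates of $z$.

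**Theorem 3.2.** *Suppose that Assumptions A1–A2 hold. Let $\mathcal F$ be a class of functions bounded by $L$, each depending on at most $s$ coordinates of $z$ and in any way on $w$.*

*(i) If $f^*\in\mathcal F$, $\mathcal N\subset\mathcal F$ and $m>0$, then*
$$E\|\widehat f-f^*\|_*^2\le C\Big\{\min_{f\in\mathcal N}\|f-f^*\|_2^2+\frac{\log|\mathcal N|+s}{m}\Big\}.$$

*(ii) Let $J\ge8$. Suppose that $f_0,\dots,f_J\in\mathcal F$ satisfy $\|f_j-f_0\|_4^2\le c(\log J)/(m+s)$, and that $\|f_j-f_k\|_*\ge2\delta$ for distinct $j,k\ge1$. Then every estimator has maximal risk at least $\delta^2/2$ over $\mathcal F$.*

**Theorem 3.3.** *Under Assumptions A1–A3, for $m\ge1$,*
$$\inf_{\widetilde f}\sup_{f^*\in\mathcal H}E\|\widetilde f-f^*\|_*^2\ \asymp\ \min\Big\{1,\ m^{-2\alpha/(2\alpha+s)}+\frac{\log d}{m}\Big\}.$$

The rate has no term of order $p/n$. For instance, $p=0.99n$ unrestricted coefficients leave it as it would be without a linear component. Here and below, the lower bounds hold for *every* design satisfying the assumptions, even if its law is known.

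We turn to selection. Put
$$\rho_*^2=\Big(\frac{\sqrt{\log d}}{m}\Big)^{4\alpha/(4\alpha+s)}+\frac{\log d}{m}.$$

**Theorem 3.4.** *Suppose that Assumptions A1–A3 hold.*

*(i) If $M^s+\log d\le cm$ and $\rho^2\ge Cr_M$, then $P(\widehat S\ne S^*)\le1/d+C/n$ for all $f^*\in\mathcal H(\rho)$.*

*(ii) If $\rho^2\le c\min\{1,(\log d)/(m+1)\}$, then every selector has maximal error probability at least $1/2$ over $\mathcal H(\rho)$.*

*(iii) Let $s<4\alpha$ and $m\ge C\log d$. With the choice (2.5), the conclusion of (i) holds for $\rho\ge C\rho_*$. The conclusion of (ii) holds for $\rho\le c\rho_*$.*

**Theorem 3.5.** *In the fixed case and under the conditions of Theorem 3.4(i), with probability at least $1-2/d-C/n$ we have $\widehat S=S^*$ and*
$$\max_{l\le p,\ l\notin S^*}|\widehat\beta_l-\beta_l^*|\le C\Big\{\sqrt{(\log d)/m}+m^{-\alpha/s}\Big\}.$$

Taking $M$ constant for selection, and thresholding $|\widehat\beta_l|$ at $\rho/2$, gives the sample complexity of model specification.

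**Corollary 3.6.** *Suppose that Assumptions A1–A3 hold. Fix any $s,\alpha$ and a sufficiently small $\rho>0$, and let $d\to\infty$. There are $c_\rho,C_\rho>0$ such that uniformly consistent recovery of $S^*$ over $\mathcal H(\rho)$ is possible if $m\ge C_\rho\log d$ and impossible if $m\le c_\rho\log d$. In the fixed case, the required sample size is therefore*
$$n=p+\Theta(\log d).$$
*If each nonzero $\beta_l^*$ with $l\notin S^*$ has magnitude at least $\rho$, this sample size also suffices to separate the linear covariates outside $S^*$ from the irrelevant ones.*

## 4. Examples

**Example 1 (coefficients of the size of the noise).** Let $\lambda=1$, so that $m(1+m+p-n)=n$. There are three regimes.

| Number of linear covariates | Order of $m$ |
|---|---|
| $p\le n-\sqrt n$ | $n-p$ |
| $n-\sqrt n\le p\le n+\sqrt n$ | $\sqrt n$ |
| $p\ge n+\sqrt n$ | $n/(p-n)$ |

At $p=n$, with $d$ polynomial in $n$, the minimax rate is $n^{-\alpha/(2\alpha+s)}$. This is the square root of the classical rate.

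Also, $|\beta^*|^2\le2p$ except with probability $e^{-p/8}$. Hence Theorem 3.4(ii) applies to deterministic coefficients with $|\beta^*|^2\le2p$, with $1/2$ replaced by $1/2-e^{-p/8}$. In the setting of Corollary 3.6, recovery then fails when $n\le p(1-C_\rho'/\log d)$, for a suitable constant $C'_\rho$. So the leading cost $p$ does not come from very large coefficients.

**Example 2 (Assumption A2 cannot be dropped).** Let $w$ be uniform on $[0,1]$ and let $z=1\{w\le1/2\}g$, with $g$ an independent standard normal vector. Then Assumption A1 holds, $z$ has covariance $I/2$, and $z$ is uncorrelated with every function of $w$. Take $\lambda=0$ and $n=\lfloor1.9p\rfloor$.

With probability tending to one, fewer than $p$ rows of $Z$ are nonzero, and they are linearly independent. Then $Rh=0$ for every $h$ supported on $[0,1/2]$. The residuals carry no information about half of $f^*$, although $m\asymp n$.

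**Example 3 (random effects cannot be replaced by a norm bound).** Let $w$ be uniform on $[0,1]$, and let $\phi\ne0$ be smooth with mean zero. For an orthogonal matrix $O$, put
$$z=O(\phi(w)+g_1,g_2,\dots,g_p)^T$$
with independent standard normal $g_j$. Assumptions A1–A2 hold. Compare $(\beta^*,f^*)=(Oe_1,0)$ with $(Oe_2,\phi)$, where $O$ is Haar distributed.

The pairs $(w_i,y_i)$ have the same law in both models. Given these pairs and $ZZ^T$, so does $Z$. The matrix $ZZ^T$ is the sum of a matrix of Frobenius norm $O_P(n)$ and an independent Wishart matrix with $p-2$ degrees of freedom. If $p/n^3\to\infty$, the Wishart matrix is asymptotically equal in total variation to a symmetric matrix with independent normal entries of variance of order $p$ [4]. The first summand is then undetectable.

Thus the two models cannot be distinguished, although $|\beta^*|=1$ and the corresponding random case $\lambda=p$ has $m\asymp n$. This is the dense confounding studied for linear models in [3].

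## 5. Summary

A dense linear component affects the minimax rates for the non-linear component only through the effective sample size (2.3). An unrestricted coefficient costs one observation. A further $C\log d$ observations determine the specification of the model, without additivity or knowledge of the design.

Several limitations remain. Assumption A2 excludes discrete and compactly supported $z$, so our design conditions do not contain those of [23]. The sharp selection threshold is proved only for $s<4\alpha$, although Theorem 3.3 and Corollary 3.6 hold for all $s$ and $\alpha$. We do not claim that the bound in Theorem 3.5 is optimal. Finally, the tuning uses the noise level, $\lambda$ and the constants in the assumptions, and the estimator (2.4) involves an exhaustive search.

## Appendix: Technical proofs

Call a random vector *regular* if it has a density $\pi$ such that $\log\pi+c_2|\cdot|^2/2$ is finite and convex. Regularity is preserved by translations, orthogonal maps, conditioning on some coordinates, and stacking independent vectors. A matrix is regular if the vector of its entries is.

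**Lemma 1.** *Let $\xi$ be regular. For $0\preceq Q\preceq I$ and $t>0$,*
$$P\big(c_2\,\xi^TQ\xi<\tfrac12\operatorname{tr}Q-2t\big)\le e^{-t}.$$
*For a unit vector $v$ and $a\in\mathbb R$, the variable $|v^T\xi-a|$ is stochastically at least as large as $|N(0,1/c_2)|$.*

**Proof of Lemma 1.** Rescale so that $c_2=1$. The density $\psi$ of $\xi$ relative to $N(0,I)$ is convex. Therefore
$$Ee^{-\xi^TQ\xi/2}=\det(I+Q)^{-1/2}E\psi\big(N(0,(I+Q)^{-1})\big)\le\det(I+Q)^{-1/2}\le e^{-\operatorname{tr}Q/4}.$$
For the first inequality, write $N(0,I)$ as $N(0,(I+Q)^{-1})$ plus independent centered noise, and use Jensen's inequality with $E\psi(N(0,I))=1$. Markov's inequality gives the first claim.

For the second claim, translation, rotation and conditioning reduce the problem to dimension one and $a=0$. The density of $|\xi|$ relative to $|N(0,1)|$ is then $\{\psi(x)+\psi(-x)\}/2$, which is nondecreasing on $[0,\infty)$. □

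For $\lambda>0$ and a matrix $A$, write $R(A)=\lambda(\lambda I+AA^T)^{-1}$. We use three algebraic facts. First, $\operatorname{tr}R(A^T)-\operatorname{tr}R(A)$ is the number of columns minus the number of rows of $A$. Second, deleting a column of $A$ adds to $R(A)$ a positive semidefinite matrix of trace at most one. Third, if $A$ has first row $g^T$ and remaining rows $A'$, then the Schur complement formula gives
$$R(A)_{11}=\frac{\lambda}{\lambda+g^TR(A'^T)g}. \tag{A.1}$$

Put $\tilde m=m+p-n\ge0$. For $\lambda>0$, definition (2.3) gives
$$\frac mn=\frac{\lambda}{\lambda+\tilde m}=\frac{\lambda+m}{\lambda+m+p}. \tag{A.2}$$
For $p\ge1$, the quantity $m$ increases continuously from $(n-p)_+$ to $n$ as $\lambda$ goes from $0$ to $\infty$. It is also nonincreasing and 1-Lipschitz in $p$.

In the next two lemmas, $G$ is an $n\times p$ matrix with i.i.d. rows satisfying Assumption A1. Write $\tau=\operatorname{tr}R(G)$, $\tilde\tau=\operatorname{tr}R(G^T)=\tau+p-n$ and $C_0=5c_1$.

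**Lemma 2.** *For $\lambda>0$ and $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\tau\{\lambda+C_0(\tilde\tau+t)\}\ge m(\lambda+\tilde m)/2 .$$

**Proof of Lemma 2.** By the quadratic form inequality of [10], a vector $g$ satisfying Assumption A1 obeys
$$P\{g^TQg>c_1(2\operatorname{tr}Q+3t)\}\le e^{-t},\qquad 0\preceq Q\preceq I.$$
Apply this to row $i$, with $Q=R(G_{-i}^T)$ computed from the other rows. Since $\operatorname{tr}Q\le\tilde\tau+1$, identity (A.1) gives
$$R(G)_{ii}\ge\frac{\lambda}{\lambda+C_0(\tilde\tau+t)}$$
except with probability $e^{-t}$. By Markov's inequality, this holds for at least half the indices, except with probability $2e^{-t}$. Sum over those indices and use $n\lambda=m(\lambda+\tilde m)$. □

**Lemma 3.** *Suppose also that $G$ is regular given a $\sigma$-field $\mathcal A$. Let $u\in\mathbb R^n$ be an $\mathcal A$-measurable unit vector. For $\lambda\ge0$ and $t\ge1$,*
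$$P\{n\,u^TR(G)u>C(m+t)\}\le3e^{-t},\qquad P\{n\,u^TR(G)u<cm\}\le Ce^{-cm}.$$

**Proof of Lemma 3.** The case $p=0$ is trivial. Otherwise, multiply $G$ on the left by an $\mathcal A$-measurable orthogonal matrix with first row $u^T$. The result has first row $g^T=u^TG$ and remaining rows $G'$. It is regular given $\mathcal A$.

*Upper bound.* Put $m'=m+20C_0t$. If $m'\ge n$, the claim follows from $R(G)\preceq I$. Otherwise choose $\lambda'>\lambda$ with $m(n,p,\lambda')=m'$. Then $\tilde m'=m'+p-n\ge20C_0t$. Since $R(G)$ increases with $\lambda$, we may evaluate all matrices and traces at $\lambda'$.

On the event of Lemma 2,
$$\lambda'+\tilde\tau+t\ge(\lambda'+\tilde m')/(2C_0).$$
Indeed, this is immediate if $\tilde\tau\ge\tilde m'$. Otherwise $\tau<m'$, and it follows from that lemma.

Given $\mathcal A$ and $G'$, the vector $g$ is regular. Moreover, $\operatorname{tr}R(G'^T)\ge\tilde\tau$. By Lemma 1, outside a further event of probability $e^{-t}$,
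$$2c_2\{\lambda'+g^TR(G'^T)g\}\ge\lambda'+\tilde\tau-4t\ge\frac{\lambda'+\tilde m'}{2C_0}-5t\ge\frac{\lambda'+\tilde m'}{4C_0}.$$
Now (A.1) and (A.2) give $u^TR(G)u\le8c_2C_0m'/n$.

*Lower bound.* We may assume $m\ge12C_0$. We may also assume $\lambda>0$, since the case $\lambda=0$ follows by Fatou's lemma.

We first show that $\tau\ge m/(6C_0)$ except with probability $2e^{-m}$. If $\tilde m\le m/2$, then $\tau\ge n-p=m-\tilde m\ge m/2$. Suppose instead that $\tilde m>m/2$ and $\tau<m$. Then $\tilde\tau+m<3\tilde m$, and Lemma 2 with $t=m$ gives the claim.

Next condition on $\mathcal A$ and $g$, which is almost surely nonzero. Multiply $G'$ on the right by an orthogonal matrix, determined by $g$, whose first column is $g/|g|$. Write the result as $(\xi,G'')$, with first column $\xi$. Applying (A.1) twice gives
$$u^TR(G)u=\frac{\lambda+\eta}{\lambda+\eta+|g|^2},\qquad\eta=\xi^TR(G'')\xi. \tag{A.3}$$
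The trace of the inner matrix satisfies
$$\operatorname{tr}R(G'')\ge\operatorname{tr}R(G')=\operatorname{tr}R(G'^T)+n-1-p\ge\tau-1 .$$
Given $\mathcal A$, $g$ and $G''$, the vector $\xi$ is regular. Lemma 1 with $t=m/(96C_0)$ therefore gives $\eta\ge m/(48c_2C_0)$, except with probability $Ce^{-cm}$.

For deterministic unit vectors $a,b$, the variable $a^TGb$ is sub-Gaussian with variance proxy $c_1$. The usual net argument [21] gives $|g|^2\le\|G\|_{\rm op}^2\le C(n+p)$ except with probability $2e^{-n}$. Since $n\le m+p$, equations (A.3) and (A.2) yield
$$u^TR(G)u\ge c\,\frac{\lambda+m}{\lambda+m+p}=c\,\frac mn .\qquad\square$$

**Proof of Theorem 3.1.** Let $G$ consist of the columns of $Z$ outside $T$, and let $\mathcal A$ be generated by $Z_T$ and $w_1,\dots,w_n$. By Assumption A2, Lemma 3 applies with effective sample size
$$m_G=m(n,p-|T|,\lambda)\in[m,m+|T|].$$
By (2.2),
$$\|h\|_R^2=\min_b\big\{(h-Z_Tb)^TR(G)(h-Z_Tb)+\lambda|b|^2\big\}. \tag{A.4}$$
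Taking $b=0$ proves (ii).

For (i), the sample values of $\mathcal V$ form an $\mathcal A$-measurable subspace of $\mathbb R^n$, and $|T|\le\dim\mathcal V\le cm$. Consider the seminorm $(n\,u^TR(G)u/m)^{1/2}$ on its unit sphere. By Lemma 3, at each $\mathcal A$-measurable point it lies between two constants $0<a<A$, except with probability $Ce^{-cm}$.

Take an $a/(4A)$-net of the sphere with at most $(12A/a)^{\dim\mathcal V}$ points. If the constant in the dimension bound is small, a union bound controls the whole net. The triangle inequality then bounds the seminorm above by $2A$ on the sphere, and hence below by $a/2$. Since $h-z_T^Tb\in\mathcal V$ for every $b$, both inequalities in (i) follow from (A.4). □

**Lemma 4.** *Suppose that Assumptions A1–A2 hold. Let $h$ be a function of $(z_T,w)$ with $|h(x)|\le2L$. Let $\tilde h=h-z_T^Tb^\circ$ be its residual from the population regression on $z_T$. Then $\|h\|_*\le\|\tilde h\|_2\le C\|h\|_*$. For $|T|+1\le t\le cn$, with probability at least $1-Ce^{-t}$,*
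$$\min_b\|h-z_T^Tb\|_n^2\ge\|h\|_*^2/2-Ct/n .$$

**Proof of Lemma 4.** For $b\in\mathbb R^p$, Lemma 1 applied given $(z_T,w)$ shows that $\|h-z^Tb\|_2^2\ge|b_{T^c}|^2/c_2$. Consequently
$$\|h-z_T^Tb_T\|_2\le(1+\sqrt{c_1c_2})\|h-z^Tb\|_2,$$
which proves the first assertion.

Lemma 1 also gives $Ez_Tz_T^T\succeq I/c_2$, so $a=|b^\circ|\le C$. We claim that $E\tilde h^4\le C\|\tilde h\|_2^2$. This is clear if $a=0$. Otherwise put $\zeta=z_T^Tb^\circ$. By Lemma 1,
$$\|\tilde h\|_2^2\ge L^2P(|\zeta|>3L)\ge ce^{-C/a^2}.$$
For $K\ge2L$, Assumption A1 and the Cauchy–Schwarz inequality give
$$E\tilde h^4\le4K^2\|\tilde h\|_2^2+16E\zeta^41\{|\zeta|>K\}\le4K^2\|\tilde h\|_2^2+Ce^{-K^2/(4c_1a^2)}.$$
A large constant $K$ proves the claim.

The average of $n$ i.i.d. nonnegative variables $Y_i$ is at least $EY-\sqrt{2tEY^2/n}$, except with probability $e^{-t}$ [14]. Hence $\|\tilde h\|_n^2\ge\|\tilde h\|_2^2/2-Ct/n$, with the same exceptional probability.

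Finally,
$$\min_b\|h-z_T^Tb\|_n^2=\|\tilde h\|_n^2-\widehat\gamma^T\widehat\Sigma^{-1}\widehat\gamma,\qquad \widehat\gamma=Z_T^T\tilde h/n,\quad\widehat\Sigma=Z_T^TZ_T/n.$$
For unit $v$, the variables $\tilde h\,v^Tz_T$ and $(v^Tz_T)^2$ are uniformly sub-exponential, and the first is centered. Bernstein's inequality and a net of the sphere give $|\widehat\gamma|^2\le Ct/n$ and $\widehat\Sigma\succeq I/(2c_2)$, except with probability $Ce^{-t}$. □

**Proof of Theorem 3.2.** In both cases, given the design,
$$R^{1/2}y=R^{1/2}f^*+\zeta, \tag{A.5}$$
where $\zeta$ is standard normal on the range of $R$.

(i) Let $f^\circ$ attain the minimum in the statement, and take $\log|\mathcal N|+s\le t\le cm$. The minimizing property of $\widehat f$ and a Gaussian union bound give
$$\|\widehat f-f^*\|_R^2\le\|f^\circ-f^*\|_R^2+4\sqrt t\,\|\widehat f-f^\circ\|_R,$$
except with probability $e^{-t}$. Thus $\|\widehat f-f^*\|_R^2\le C(\|f^\circ-f^*\|_R^2+t)$.

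Outside a further event of probability $Ce^{-t}$, two more bounds hold. Theorem 3.1(ii) and Bernstein's inequality give
$$\|f^\circ-f^*\|_R^2\le Cm(\|f^\circ-f^*\|_2^2+t/n).$$
For each $f\in\mathcal N$, apply Theorem 3.1(i) to the span of $f-f^*$ and the at most $2s$ coordinates of $z$ that it involves. Together with Lemma 4 at level $3t$ and a union bound, this gives
$$\|f-f^*\|_R^2\ge cm(\|f-f^*\|_*^2/2-Ct/n)\qquad\text{for all }f\in\mathcal N .$$
Since $m\le n$, we obtain $\|\widehat f-f^*\|_*^2\le C(\|f^\circ-f^*\|_2^2+t/m)$. For $t>cm$ this is trivial, because the loss is at most $4L^2$. Integration over $t$ proves (i).

(ii) We use Fano's inequality [19] in the following form. If $J\ge8$ and $\mathrm{KL}(P_j,P_0)\le(\log J)/6$ for every $j$, then any test among $P_1,\dots,P_J$ has average error probability at least $1/2$.

In the random case, $y$ has conditional law $N(f^*,R^{-1})$. Let $h=f_j-f_0$. By Theorem 3.1(ii),
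$$\|h\|_R^2=\Gamma\|h\|_n^2\quad\text{with}\quad E\Gamma^2\le C(m+s)^2. \tag{A.6}$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathrm{KL}(P_j,P_0)=E\|h\|_R^2/2\le C(m+s)\|h\|_4^2.$$
Fano's inequality and the separation of the $f_j$ prove the claim.

In the fixed case, use the prior $N(0,I/\lambda')$ on $\beta^*$, with $\lambda'>0$ so small that $m(n,p,\lambda')\le m+1$. The maximal risk is at least the average risk. The same reduction applies to all lower bounds below. □

**Lemma 5.** *Suppose that Assumption A3 holds. For $f=F(x_S)\in\mathcal H$ there is $g\in V_S$ with $\|f-g\|_4\le CM^{-\alpha}$. Also, for $0<\delta\le1$, there is a set $\mathcal N$ of functions bounded by $L$, each involving at most $s$ coordinates, such that*
$$\log|\mathcal N|\le s\log d+C\delta^{-s/\alpha},\qquad\sup_{f\in\mathcal H}\min_{g\in\mathcal N}\|f-g\|_2\le C\delta .$$
*The set $\mathcal N$ does not depend on the design.*

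**Proof of Lemma 5.** A bounded partition interval containing $t$ has length at most $2(1+|t|)^2/M$. On the two unbounded intervals, $1+|t|\ge M$. Let $g$ be a Taylor polynomial of $F$ on each bounded cell and zero on the other cells. Then
$$|f(x)-g(x)|\le CM^{-\alpha}(1+|x_S|)^{2\alpha},$$
and the moment condition gives the first claim.

On a unit cube in $\mathbb R^s$, the Hölder ball has sup-norm entropy at most $C\varepsilon^{-s/\alpha}$ at accuracy $\varepsilon$ [20, Theorem 2.7.1]. On the cube indexed by $j\in\mathbb Z^s$, use accuracy $\delta(1+|j|)^{2\alpha}$. When this exceeds $L$, use only the zero function. The entropies sum to at most
$$C\delta^{-s/\alpha}\sum_j(1+|j|)^{-2s}\le C\delta^{-s/\alpha}.$$
The pointwise error is at most $C\delta(1+|x_S|)^{2\alpha}$. Take the union over the $s$-subsets of coordinates. □

For the lower bounds, fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi=\int t\phi(t)\,dt=0$ and $\int\phi^2=1$. For $|T|=s$ and signs $\theta_j$, $j\in\{0,\dots,M-1\}^T$, put
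$$f_{T,\theta}=a\sum_j\theta_j\phi_j,\qquad\phi_j(x)=\prod_{l\in T}\phi(Mx^{(l)}-j_l). \tag{A.7}$$
This function is bounded by $Ca$ and has norm $a$ in $L^2([0,1]^T)$. In that space it is orthogonal to linear functions and to functions that omit a coordinate. Hence it belongs to $\mathcal H(a)$ when $a\le cM^{-\alpha}$. Similarly, $a\phi(x^{(l)})\in\mathcal H(a)$ when $a\le c$.

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.2(i) and Lemma 5 with $\delta=m^{-\alpha/(2\alpha+s)}$.

For the lower bound, fix $T$ and take $M=\lceil24m^{1/(2\alpha+s)}\rceil$ and $a=cM^{-\alpha}$ in (A.7). The Varshamov–Gilbert lemma [19] gives at least $2^{M^s/8}$ sign vectors at mutual Hamming distance at least $M^s/8$. By orthogonality, Assumption A3 and Lemma 4, the corresponding functions are $ca$-separated in $\|\cdot\|_*$. Theorem 3.2(ii), with $f_0=0$, gives the term $m^{-2\alpha/(2\alpha+s)}$.

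The same argument applies to the $d$ functions $a\phi(x^{(l)})$ with $a^2=c\min\{1,(\log d)/m\}$. This gives the other term. □

Selection below the estimation rate needs a sharper form of Lemma 4 for the spaces $V_T$.

**Lemma 6.** *Suppose that Assumption A3 holds. Let $f=F(x_S)\in\mathcal H(\rho)$, let $|T|\le s$ with $S\not\subset T$, and let $M^s\le cn$. With probability at least $1-(C/\rho)^{s+1}e^{-cn\rho^2}$,*
$$\|f-g-z^Tb\|_n^2\ge c\rho^2$$
*for all $g\in V_T$ and all $b\in\mathbb R^p$ supported in $U=S\cup T$.*

**Proof of Lemma 6.** Since $V_T$ contains the linear functions of $x_T$, we may assume that $b$ is supported in $S\setminus T$. Retain only the observations with $x_U\in[0,1]^U$. By homogeneity, it suffices to bound from below the residual sum of squares, after regression on $V_T$, of
$$h=af-z^Tb,\qquad a^2+|b|^2=1.$$
On the cube, $h$ is bounded by $C$. Its $L^2([0,1]^U)$ distance from functions of $x_T$ is at least
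$$\max\{|a|\rho,\ |b|/\sqrt{12}-L|a|\}\ge c\rho.$$
The first entry follows from the definition of $\rho_l$ for some $l\in S\setminus T$, after averaging over the coordinates outside $S$. The last inequality uses $\rho\le L$.

Fix $(a,b)$. By Assumption A3, the law of $x_U$ is a mixture with a uniform component of weight $c_3$. We can therefore couple the sample so that, except with probability $2e^{-cn}$, it contains a Poisson process of intensity $c_3n/4$ on the cube. This process contains $B=\lfloor c_3n/(4M^{|T|})\rfloor$ independent processes of intensity $M^{|T|}$. Each of them puts a Poisson(1) number of points in each of the $M^{|T|}$ cells that $V_T$ induces on $[0,1]^U$.

For one cell, let $\psi_1,\dots,\psi_k$ be a basis of the polynomials in $V_T$ that is orthonormal under the uniform law on the cell. These functions are bounded by $C$. For one process, define $\Delta$ as follows. If the process has exactly $k+1$ points in the cell, $\Delta$ is the squared determinant of the matrix of values of $(\psi_1,\dots,\psi_k,h)$ at those points. Otherwise $\Delta=0$.

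Then $0\le\Delta\le C$. The squared determinant is the Gram determinant of the first $k$ columns times the squared distance of the last column from their span. So the residual sum of squares of $h$ on these points is at least $c\Delta$. Expanding the determinant shows that $E\Delta$ is $e^{-1}$ times the squared distance of $h$ from the polynomials, under the uniform law on the cell.

The variables $\Delta$ are independent across cells and processes. Their means sum to at least $cBM^{|T|}\rho^2\ge cn\rho^2$. By Chernoff's inequality, the total residual sum of squares is at least $cn\rho^2$, except with probability $3e^{-cn\rho^2}$.

Its square root is $C\sqrt n$-Lipschitz in $(a,b)$. A union bound over a net of the sphere, with mesh a small multiple of $\rho$, completes the proof. □

**Proof of Theorem 3.4.** Write $\ell=\log d$.

(i) By (A.5), $D(T,T')$ is conditionally noncentral chi-squared. It has $k=k(T,T')\le CM^s$ degrees of freedom and noncentrality
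$$\nu=\min_{g\in V_T}\|f^*-g\|_R^2-\min_{g\in V_T+V_{T'}}\|f^*-g\|_R^2 .$$
By [2, Lemma 8.1], except with conditional probability $2e^{-t}$,
$$|D(T,T')-k-\nu|\le2\sqrt{(k+2\nu)t}+2t. \tag{A.8}$$

Let $e=f^*-g$, with $g\in V_{S^*}$ as in Lemma 5. Chebyshev's inequality gives $\|e\|_n^2\le CM^{-2\alpha}$ except with probability $C/n$. Theorem 3.1(ii) then gives $\|e\|_R^2\le CmM^{-2\alpha}$, except with additional probability $3e^{-m}$. Thus $\nu\le CmM^{-2\alpha}$ for $T=S^*$ and every $T'$.

Now let $S^*\not\subset T$ and $T'=S^*$. Apply Theorem 3.1(i) to the span of $V_T$, $f^*$ and the coordinates of $z$ in $S^*\cup T$. Combined with Lemma 6, it gives
$$\nu\ge cm\rho^2-\|e\|_R^2\ge cm\rho^2/2.$$
There are at most $d^{2s}$ sets $T$. We have $m\ge C\ell$, $\rho\ge M^{-\alpha}$ and $n\rho^2\ge C(M^{s/2}+\ell)$, with $C$ as large as needed. Hence the exceptional probabilities in Theorem 3.1 and Lemma 6 sum to at most $1/(2d)$.

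Take $t$ to be a large multiple of $\ell$, so that (A.8) holds for all pairs except with probability $1/(2d)$. Its right side is at most $\nu/2+Cmr_M$. For large $C_*$, the set $S^*$ is therefore adequate. If $\rho^2/r_M$ is then large enough, no set with $S^*\not\subset T$ is adequate. Thus $\widehat S=S^*$.

(ii) The $d$ functions $\rho\phi(x^{(l)})$ belong to $\mathcal H(\rho)$ and have different sets $S^*$. By (A.6), the divergence of each from $f=0$ is at most $C(m+1)\rho^2$. Fano's inequality applies.

(iii) Take $M$ from (2.5) and put $N=M^s$. Then
$$M^{-2\alpha}\asymp\sqrt{N\ell}/m,\qquad r_M\asymp\rho_*^2,\qquad N\le Cm^{2s/(4\alpha+s)}.$$
The last exponent is less than one, so (i) gives the upper bound. If $N\le\ell$, the lower bound follows from (ii).

Suppose that $N>\ell$. For $l=s,\dots,d$, let $P_l$ be the law of the data under (A.7), with $T=\{1,\dots,s-1,l\}$, independent uniform signs, and $a=\varepsilon M^{-\alpha}$. Here $\varepsilon$ is a small constant. Let $P_0$ correspond to $f=0$.

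Fix $l$. Let $\Phi$ be the $n\times N$ matrix of sample values of the $\phi_j$, and put $A=a^2\Phi^TR\Phi$. Let $\mathcal E$ be the event that each of the $N$ cells has at most $2c_4n/N$ observations and that the upper bound of Theorem 3.1(i) holds on the span of the $\phi_j$. Then
$$P(\mathcal E^c)\le Ne^{-cn/N}+Ce^{-cm}\le C/m^2.$$
The $\phi_j$ have disjoint supports. On $\mathcal E$ we therefore have
$$\|A\|_{\rm op}\le Ca^2m/N\le C\varepsilon^2\sqrt{\ell/N}\le1/2.$$

Use $\mathrm{KL}\le\log(1+\chi^2)$ and let $\theta,\theta'$ be independent sign vectors. On $\mathcal E$, the conditional divergence of $P_l$ from $P_0$ is at most
$$\log Ee^{\theta^TA\theta'}\le-\tfrac12\log\det(I-A^2)\le N\|A\|_{\rm op}^2\le C\varepsilon^4\ell .$$
The first inequality follows by replacing each sign vector in turn by a standard normal vector, using $\cosh t\le e^{t^2/2}$.

On $\mathcal E^c$, convexity bounds the conditional divergence by $E_\theta\|f_{T,\theta}\|_R^2/2$. By (A.6) and the Cauchy–Schwarz inequality, this event contributes at most $Ca^2mP(\mathcal E^c)^{1/2}\le C\varepsilon^2$.

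Thus $\mathrm{KL}(P_l,P_0)\le\frac16\log(d-s+1)$ for small $\varepsilon$. Since $a\asymp\rho_*$, Fano's inequality completes the proof. □

**Proof of Theorem 3.5.** By Theorem 3.4, it suffices to study the fit that uses $S^*$. Fix $l\le p$ outside $S^*$. Let $\Pi_l$ project onto the orthogonal complement of $V_{S^*}$ and all columns of $Z$ other than $Z_l$. Its rank is at least $m-\dim V_{S^*}\ge m/2$.

Given the other covariates, $Z_l$ is regular. Lemma 1 gives $|\Pi_lZ_l|^2\ge cm$ except with probability $e^{-cm}$. Let $e$ be the approximation error of Lemma 5 for the value of $M$ used in the final fit. Then
$$\widehat\beta_l-\beta_l^*=\frac{Z_l^T\Pi_l(\epsilon+e)}{|\Pi_lZ_l|^2}.$$
The term involving $\epsilon$ is conditionally normal with variance at most $C/m$.

For the other term, apply Theorem 3.1(ii) with $z^{(l)}$ moved from $z$ to $w$. It gives $|\Pi_le|^2\le Cm\|e\|_n^2$ except with probability $3e^{-m}$. So this term is at most $C\|e\|_n$. By Chebyshev's inequality, $\|e\|_n\le Cm^{-\alpha/s}$ outside a single event of probability $C/n$. A union bound over $l$ finishes the proof. □

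**A remark on Assumptions A1–A2.** In the fixed case, Theorems 3.1–3.4 remain valid if these assumptions hold for some unknown invertible linear transform $z'$ of $z$. Indeed, $R$ and $\|\cdot\|_*$ do not change under the transform. For each $T$, we can rotate $z'$ so that its first $|T|$ coordinates span the same linear forms as $z_T$, and both assumptions are invariant under rotation. Thus Theorem 3.1 and Lemma 4 hold with the same constants, and the other proofs of these theorems use Assumptions A1–A2 only through them. □

## References

[1] Aizenman, M., Peled, R., Schenker, J., Shamis, M. and Sodin, S. (2017). Matrix regularizing effects of Gaussian perturbations. *Communications in Contemporary Mathematics*, **19**, 1750028.

[2] Birgé, L. (2001). An alternative point of view on Lepski's method. *State of the Art in Probability and Statistics*, IMS Lecture Notes, **36**, 113–133.

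[3] Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics*, **50**, 615–639.

[4] Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, **49**, 503–532.

[5] Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association*, **113**, 1350–1361.

[6] Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, **40**, 2667–2696.

[7] Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *The Annals of Statistics*, **46**, 247–279.

[8] Engle, R. F., Granger, C. W. J., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association*, **81**, 310–320.

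[9] He, X. and Wang, J. (2020). Discovering model structure for partially linear models. *Annals of the Institute of Statistical Mathematics*, **72**, 45–63.

[10] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, **17**, no. 52.

[11] Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, **169**, 257–352.

[12] Li, X., Wang, L. and Nettleton, D. (2019). Sparse model identification and learning for ultra-high-dimensional additive partially linear models. *Journal of Multivariate Analysis*, **173**, 204–228.

[13] Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statistica Sinica*, **25**, 591–607.

[14] Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, **4**, Article 15.

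[15] Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, **50**, 2157–2178.

[16] Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, **42**, 580–608.

[17] Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, **62**, 1707–1739.

[18] Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, **28**, 446–476.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[21] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

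[22] Xie, H. and Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *The Annals of Statistics*, **37**, 673–696.

[23] Yang, L., Fang, Y., Wang, J. and Shao, Y. (2017). Variable selection for partially linear models via learning gradients. *Electronic Journal of Statistics*, **11**, 2907–2930.

[24] Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *The Annals of Statistics*, **43**, 652–674.

[25] Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli*, **25**, 1289–1325.

[26] Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, **106**, 1099–1112.
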